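# Limit sets of Titterington's recursive estimator for mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Zhao showed that, for mixtures of a full regular exponential family, a stable run of Titterington's recursive estimator approaches the stationary set of the Kullback–Leibler divergence. We ask how far this can be strengthened for correctly specified mixtures with known weights. If the divergence vanishes at a limit point of a stable run, we show that the run converges to that point, with error at most a negative power of the logarithm of the sample size. At positive divergence, however small, no such improvement holds. For every nonempty compact connected set $K\subset\mathbb R^m$, we construct a family and a two-component mixture in which the estimator is bounded and has an analytic copy of $K$ as its limit set, with positive probability from every initial value with distinct components. The copy can consist of saddle points, and the distance to the stationary set can decay more slowly than any prescribed sequence.

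*Keywords:* Recursive estimation; Mixture model; Regular exponential family; Limit set; Gevrey class; Stochastic approximation

## 1. Introduction

A recursive estimator revises a fitted model after each observation and then discards the observation. This makes it attractive for fitting mixtures to long data streams, where the batch EM algorithm is costly. Since the fitted parameters are used while the algorithm runs, one wants to know whether they settle down, how quickly, and at what kind of point.

For the recursion of Titterington (1984), Wang and Zhao (2006) proved that stable runs approach the set of stationary points of the Kullback–Leibler divergence. Cappé and Moulines (2009) proved the analogue for on-line EM. The theorem of Wang and Zhao gives no rate, and it explicitly allows nonisolated stationary points and saddles. There are good reasons to expect more. Stochastic approximation with nondegenerate noise avoids linearly unstable points (Pemantle, 1990). On an analytic objective, bounded runs have a single limit (Tadić, 2015; Dereich and Kassing, 2021), and Tadić (2010) obtained a single limit and a rate in this way for recursive likelihood estimation in hidden Markov models. Mixtures of an exponential family have densities that are analytic in the parameter, and for a balanced mixture of two normals with known common covariance, the population EM iteration is globally well behaved (Xu et al., 2016).

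The negative results known to us do not decide the matter. Smooth gradient flows can spiral forever (cf. Palis and de Melo, 1982; Absil et al., 2005), but there the objective is chosen freely. In the nonconvergent generalized EM sequence of Boyles (1983), the update is chosen freely. Jin et al. (2016) found spurious local maxima for correctly specified normal mixtures, which is compatible with fast convergence to a point. In the setting of Wang and Zhao, one carrier measure determines the model, the information matrix and, together with the true parameter, the law of the data.

We show that this rigidity restricts the divergence very little. Up to scale and an additive constant, an even function on a sphere of odd dimension $d\ge3$ occurs as the divergence of a correctly specified two-component mixture if and only if it is of Gevrey class 2. The sphere can moreover be made attracting. We deduce that every compact connected set occurs, up to analytic embedding and with positive probability, as a limit set of the estimator. Hence the theorem of Wang and Zhao cannot be improved to give a single limit, avoidance of saddles, or any rate. We also show that runs with zero limiting divergence do have a single limit and a rate, in every full regular family.

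Section 2 fixes the recursion and the notation. Section 3 proves what holds in every model, Section 4 gives the constructions, and Section 5 concludes.

## 2. Titterington's recursive estimator

Let $\nu$ be a $\sigma$-finite measure on $\mathbb R^n$, not concentrated on a hyperplane, and put
$$\varphi(\theta)=\log\int e^{\theta\cdot y}\,\nu(dy),\qquad p(y|\theta)=e^{\theta\cdot y-\varphi(\theta)},\qquad I(\theta)=\nabla^2\varphi(\theta).$$
All our families are full and regular: $\theta$ ranges over $\mathcal N=\{\varphi<\infty\}$, and $\mathcal N$ is open. As in Wang and Zhao (2006), the mixture
$$p(y|\lambda)=\sum_{g=1}^G\omega_g\,p(y|\theta_g),\qquad \lambda=(\theta_1,\dots,\theta_G)\in\Theta=\mathcal N^G,$$
has known positive weights, and $y_1,y_2,\dots$ are i.i.d. with density $p(\cdot|\lambda^0)$. Expectation under this law is denoted by $E$. Since $\mathcal N$ is open, $Ee^{c|y|}<\infty$ for some $c>0$.

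The complete-data information $I_{CF}(\lambda)$ is block diagonal with blocks $\omega_gI(\theta_g)$. For $\kappa\ge0$ we consider
$$\lambda^{(k+1)}=\lambda^{(k)}+\gamma_k\,I_{CF}(\lambda^{(k)})^{-1}\nabla_\lambda\log p(y_{k+1}|\lambda^{(k)}),\qquad \gamma_k=\frac1{k+1+\kappa}.\tag{1}$$
For $\kappa=0$ this is Titterington's estimator. For $\kappa>0$ it is the MAP variant of Wang and Zhao (2006, Eq. (6)) under a conjugate prior with prior information matrix $\kappa I_{CF}$. If $P_g=\omega_gp(y|\theta_g)/p(y|\lambda)$ is the posterior probability of component $g$, one step reads
$$\theta_g\longmapsto\theta_g+\gamma_k\,\frac{P_g}{\omega_g}\,I(\theta_g)^{-1}\bigl(y-\nabla\varphi(\theta_g)\bigr).\tag{2}$$

The divergence, the mean field and the stationary set are
$$V(\lambda)=E\log\frac{p(y|\lambda^0)}{p(y|\lambda)},\qquad f=-I_{CF}^{-1}\nabla V,\qquad \Lambda=\{\nabla V=0\}.$$
Both $V$ and $f$ are smooth; see (7) below. A run is *stable* if it stays in a compact subset of $\Theta$, and $\mathcal L$ denotes its set of limit points. A *saddle* is a point of $\Lambda$ that is neither a local minimum nor a local maximum of $V$. The letters $c,C$ denote positive constants that may change from line to line.

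## 3. Convergence results

We need two lemmas. The first compares (1) with its mean field on the time scale $t_k=\log(k+1+\kappa)$, by a standard interpolation (cf. Benaïm, 1999).

**Lemma 1.** *For each compact $\Xi\subset\Theta$ there is a constant $C$, independent of $\kappa$, with the following property. Let $t_{k_0}\ge C$. Outside an event of conditional probability at most $Ce^{-t_{k_0}/3}$ given $y_1,\dots,y_{k_0}$, there is a piecewise linear curve $\bar\lambda$ such that, whenever $\lambda^{(k_0)},\dots,\lambda^{(k)}\in\Xi$ and $t_k<t<t_{k+1}$,*
$$|\bar\lambda(t)-\lambda^{(k)}|+|\bar\lambda(t)-\lambda^{(k+1)}|+|\bar\lambda'(t)-f(\bar\lambda(t))|\le Ce^{-t/3}.\tag{3}$$

**Proof.** Put $e_k=\lambda^{(k+1)}-\lambda^{(k)}-\gamma_kf(\lambda^{(k)})$ if $\lambda^{(k_0)},\dots,\lambda^{(k)}\in\Xi$, and $e_k=0$ otherwise. These are martingale differences with conditional second moments at most $C\gamma_k^2$. By Kolmogorov's inequality, all partial sums of $\sum_{k\ge k_0}\gamma_k^{-1/3}e_k$ have norm at most $1/2$, except with probability $C\sum_{k\ge k_0}\gamma_k^{4/3}\le Ce^{-t_{k_0}/3}$. Summation by parts then gives $|\sum_{j\ge k}e_j|\le\gamma_k^{1/3}$.

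Set $\bar\lambda(t_k)=\lambda^{(k)}+\sum_{j\ge k}e_j$ and interpolate linearly. The increment over $[t_k,t_{k+1}]$ is $\gamma_kf(\lambda^{(k)})$, and this interval has length $\log(1+\gamma_k)$. As $f$ is bounded and Lipschitz near $\Xi$, (3) follows. □

The second lemma is a gradient inequality at the zeros of $V$. It needs proof because $V$ need not be analytic. That fact, and the idea of comparing $V$ with an analytic function, appear in Watanabe (2009). We use the inequality of Łojasiewicz (1965): if $\chi$ is real analytic near $\lambda^*$ and $\chi(\lambda^*)=0$, then $|\nabla\chi|\ge c|\chi|^{\vartheta_0}$ near $\lambda^*$ for some $\vartheta_0\in(0,1)$.

**Lemma 2.** *If $V(\lambda^*)=0$, then $|\nabla V|\ge cV^\vartheta$ near $\lambda^*$ for some $\vartheta\in(1/2,1)$.*

**Proof.** The data have density $p(\cdot|\lambda^*)$, so $L=p(y|\lambda)/p(y|\lambda^*)$ satisfies $EL=1$. For real $\lambda$ near $\lambda^*$,
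$$|\log L|\le C|\lambda-\lambda^*|(1+|y|),\qquad |\nabla\log L|\le C(1+|y|).$$
For complex $\lambda$ near $\lambda^*$, $L$ is holomorphic and $|L|\le\exp\{C|\lambda-\lambda^*|(1+|y|)\}$. Hence $\chi(\lambda)=E(L-1)^2$ is analytic near $\lambda^*$. Let $\vartheta_0$ be its Łojasiewicz exponent.

Since $E\nabla L=0$ and $-\log L\le 1/L-1$,
$$\tfrac12\nabla\chi-\nabla V=E[(L-1)^2\nabla\log L],\qquad V=E[L-1-\log L]\le E[(L-1)^2/L].$$
Fix $\eta\in(0,1-\vartheta_0)$ and put $H=1+|y|+1/L$. In a small enough neighbourhood of $\lambda^*$, Hölder's inequality and the exponential moment of $y$ give
$$E[(L-1)^2H]\le\chi^{1-\eta}\bigl(E[(L-1)^2H^{1/\eta}]\bigr)^\eta\le C\chi^{1-\eta}.$$
Thus $V\le C\chi^{1-\eta}$ and $|\nabla V|\ge c\chi^{\vartheta_0}-C\chi^{1-\eta}\ge c'\chi^{\vartheta_0}$ near $\lambda^*$. Any $\vartheta<1$ exceeding both $1/2$ and $\vartheta_0/(1-\eta)$ will do. □

**Theorem 1** (*Limit sets in an arbitrary family*). *Almost surely on the event that (1) is stable, $\mathcal L$ is a nonempty compact connected subset of $\Lambda$ on which $V$ is constant. If that constant is zero, then $\mathcal L$ is a single point $\lambda^\infty$, and $|\lambda^{(k)}-\lambda^\infty|=O((\log k)^{-c})$ for some random $c>0$.*

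**Proof.** It suffices to consider runs that stay in a fixed compact set. Almost surely, (3) then holds from some $k_0$ on. So $\mathcal L$ is the limit set of the bounded continuous curve $\bar\lambda$, and is nonempty, compact and connected. Put
$$\mathcal E(t)=V(\bar\lambda(t))+e^{-t/2},\qquad H(t)=|\nabla V(\bar\lambda(t))|+e^{-t/4}.$$
By (3) and positive definiteness of $I_{CF}$, for almost every large $t$,
$$\mathcal E'\le-c|\nabla V|^2+C|\nabla V|e^{-t/3}-\tfrac12e^{-t/2}\le-c'H^2,\qquad |\bar\lambda'|\le CH.$$
Hence $\mathcal E$ converges and $H^2$ is integrable. Since $H$ is Lipschitz, $H\to0$. This proves the first assertion.

If $\mathcal E\to0$, Lemma 2 and compactness of $\mathcal L$ give $\mathcal E^\vartheta\le CH$ for large $t$, with $\vartheta\in(1/2,1)$. Therefore
$$|\bar\lambda'|\le-C(\mathcal E^{1-\vartheta})',\qquad \mathcal E'\le-c\,\mathcal E^{2\vartheta}.$$
The length of $\bar\lambda$ after time $t$ is thus $O(\mathcal E(t)^{1-\vartheta})=O(t^{-(1-\vartheta)/(2\vartheta-1)})$. □

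**Remark.** The first assertion is essentially the theorem of Wang and Zhao, together with the known connectedness of limit sets (Benaïm, 1999). The passage from a gradient inequality to a rate is also known (cf. Tadić, 2015). What Lemma 2 adds is that this passage is available at zero divergence in every full regular family.

## 4. Nonconvergence results

From now on $G=2$ and $\omega_1=\omega_2=1/2$. We first recall the relevant class of functions and prove a lemma on the kernel $\log\cosh$.

**Definition** (cf. Rodino, 1993). A smooth function $W$ belongs to the Gevrey class $\mathcal G^s$, $s>1$, if on each compact set $|\partial^\alpha W|\le C^{|\alpha|+1}(|\alpha|!)^s$ for all multi-indices $\alpha$. On a sphere the condition is imposed in analytic charts.

These classes contain cutoff functions and are closed under products and composition. The function equal to $\exp(-t^{-3})$ for $t>0$ and to $0$ otherwise is in $\mathcal G^{4/3}$. If $W\in\mathcal G^s$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, then its spherical harmonic components satisfy (cf. Dasgupta and Ruzhansky, 2014)
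$$\|W_\ell\|_\infty\le C\exp(-c\,\ell^{1/s}).\tag{4}$$

Let $d\ge3$ be odd and put $\mu=(d-1)/2$. Let $\sigma_r$ be the uniform probability measure on the sphere of radius $r\ge0$ in $\mathbb R^{d+1}$. The Funk–Hecke formula (cf. Dai and Xu, 2013) says that for each spherical harmonic $Y$ of degree $\ell$,
$$\int\log\cosh(u\cdot x)\,Y(x/r)\,\sigma_r(dx)=b_\ell(r)\,Y(u),\qquad u\in\mathbb S^d,\ r>0.\tag{5}$$
Here $b_\ell(r)$ is $\mu/(\ell+\mu)$ times the coefficient of the Gegenbauer polynomial $C^\mu_\ell(t)$ in $\log\cosh(rt)$. Inverting such formulas is a familiar way to represent functions by ridge functions (cf. Bach, 2017). We must also cancel a radial derivative, so we use two radii for each degree.

**Lemma 3.** *Fix $A>0$. For every even $\ell\ge2$ there are radii $r_{\ell,1},r_{\ell,2}>0$ and real numbers $\alpha_{\ell,1},\alpha_{\ell,2}$ with*
$$\sum_i\alpha_{\ell,i}\,b_\ell(r_{\ell,i})=1,\qquad \sum_i\alpha_{\ell,i}\,r_{\ell,i}\,b_\ell'(r_{\ell,i})=0,$$
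*such that $r_{\ell,i}\le4A\sqrt\ell$ and $|\alpha_{\ell,i}|\le e^{2\sqrt\ell/A}$ for all large $\ell$.*

**Proof.** We have $\log\cosh(rt)=\sum_{j\ge0}\log(1+t^2/v_j^2)$ with $v_j=(j+\frac12)\pi/r$, uniformly on $[-1,1]$. Evaluating the generating function $(1-2\zeta t+\zeta^2)^{-\mu}=\sum_\ell C_\ell^\mu(t)\zeta^\ell$ at $\zeta=-ie^{-\operatorname{arsinh}v}$ gives
$$(v+it)^{-\mu}=2^\mu\sum_\ell(-i)^\ell e^{-(\ell+\mu)\operatorname{arsinh}v}\,C^\mu_\ell(t),\qquad v>0.$$
Now $\partial_v^\mu\log(v+it)=(-1)^{\mu-1}(\mu-1)!\,(v+it)^{-\mu}$. For $\ell\ge2$, the $\ell$th coefficient of $\log(v+it)$ vanishes at $v=\infty$ together with its derivatives. Integrating $\mu$ times and taking twice the real part, we obtain for even $\ell\ge2$
$$b_\ell(r)=(-1)^{\ell/2+1}\,\frac{2^{\mu+1}\mu}{\ell+\mu}\sum_{j\ge0}\int_{v_j}^\infty(v-v_j)^{\mu-1}e^{-(\ell+\mu)\operatorname{arsinh}v}\,dv.\tag{6}$$
In particular $b_\ell(r)\ne0$.

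Put $D(r)=rb_\ell'(r)/b_\ell(r)$. This function is not constant, since $b_\ell$ is $O(r^2)$ at zero and $O(r)$ at infinity, and so is not a power. For any radii at which the values $D_i=D(r_{\ell,i})$ differ, the two equations are solved by
$$\alpha_{\ell,1}b_\ell(r_{\ell,1})=\frac{D_2}{D_2-D_1},\qquad \alpha_{\ell,2}b_\ell(r_{\ell,2})=\frac{D_1}{D_1-D_2}.$$

It remains to choose the radii for large $\ell$. To bound (6) from below, keep only $j=0$ and $v\le v_0+1/\ell$, and use $\operatorname{arsinh}v\le v$. To bound it from above, use $e^{\operatorname{arsinh}v}\ge1+v$, which bounds each integrand by $(1+v_0)^{2-\ell}v^{-3}$. The result is
$$c\,\ell^{-\mu-1}e^{-(\ell+\mu)v_0}\le|b_\ell(r)|\le Cr^2(1+v_0)^{2-\ell}.$$
With $R=A\sqrt\ell$, it follows that $\log|b_\ell(r)|=-(\pi/2+o(1))\,\ell/r$ uniformly on $[R,4R]$. The mean value theorem in the variable $\log r$ now provides $r_{\ell,1}\in[R,2R]$ and $r_{\ell,2}\in[2R,4R]$ with
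$$D_1\log2\sim\frac{\pi\ell}{4R},\qquad D_2\log2\sim\frac{\pi\ell}{8R}.$$
Thus $D_1/D_2\to2$, and $|\alpha_{\ell,i}|\le3/|b_\ell(r_{\ell,i})|\le e^{2\ell/R}$ for large $\ell$. □

Let $n=d+2$ and write $y=(x,z)\in\mathbb R^{d+1}\times\mathbb R$. For $u\in\mathbb S^d$ put $\bar u=(u,0)$ and $\lambda_u=(\bar u,-\bar u)$. Near the sphere $\{\lambda_u\}$ we use the coordinates $(u,w)$ defined by
$$\theta=\frac{\theta_1-\theta_2}2=(\rho u,\theta_z),\qquad \eta=\frac{\theta_1+\theta_2}2,\qquad w=(\rho-1,\theta_z,\eta).$$
The components of $f$ in these coordinates are $f_u$ and $f_w$. The gradient on $\mathbb S^d$ is written $\operatorname{grad}$.

**Theorem 2** (*Characterization of the divergence on a sphere*). *Let $d\ge3$ be odd and let $W$ be an even function on $\mathbb S^d$. The following are equivalent.*

*(i) $W\in\mathcal G^2$.*

*(ii) For some full regular family on $\mathbb R^{d+2}$ and some true parameter $\lambda^0$, all $\lambda_u$ lie in $\Theta$ and $V(\lambda_u)=\mathrm{const}+\varepsilon_1W(u)$ with $\varepsilon_1>0$.*

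*Moreover, suppose that (i) holds and let $\delta>0$. There are $c_0,r_0\in(0,1/4]$ such that, for arbitrarily small $\varepsilon_2>0$, the model in (ii) can be chosen with these properties:*

*(a) $0<V(\lambda_u)<\delta$ for all $u$.*

*(b) $f_u(u,0)=-\varepsilon_2\operatorname{grad}W(u)$. For $|w|\le r_0$ we have $w\cdot f_w(u,w)\le-c_0|w|^2$ and $V(u,w)\ge V(u,0)$.*

*(c) $\nu$ is invariant under $x\mapsto-x$ and under $z\mapsto-z$, and is bounded below by a measure with a positive continuous Lebesgue density. The function $\Phi(\rho)=\varphi(\rho\bar u)$ does not depend on $u$.*

*(d) If $W\in\mathcal G^s$ with $1<s<2$, then $\mathcal N=\mathbb R^n$ and $\varphi(\theta)\asymp|\theta|^{\beta'}$ as $|\theta|\to\infty$, for some $\beta'>2$.*

**Proof.** We first show that (ii) implies (i). Let $\lambda$ range over a compact set. A complex perturbation of $\lambda$ of size at most $c/(1+|y|)$ changes each exponent $\theta_g\cdot y-\varphi(\theta_g)$ by at most $1/3$. It therefore multiplies $p(y|\lambda)$ by a number within $1/2$ of $1$. Cauchy's estimates and the exponential moment of $y$ give, for $|\alpha|\ge1$,
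$$|\partial^\alpha V|\le|\alpha|!\,C^{|\alpha|}E(1+|y|)^{|\alpha|}\le C_1^{|\alpha|}(|\alpha|!)^2.\tag{7}$$
This holds for every model of Section 2, and it implies (i). The converse takes four steps.

*Step 1: a model with an attracting sphere.* Write $X=u\cdot x$, and for $b>0$ put
$$S=\int\cosh X\,d\sigma_b,\qquad M=S^{-1}\int X\sinh X\,d\sigma_b,\qquad J=\int X\tanh X\,d\sigma_b.$$
As $b\to\infty$, we have $M/b\to1$, $J/b\to\int|X|\,d\sigma_1\in(0,1)$ and $\int\operatorname{sech}^2X\,d\sigma_b\to0$. Fix $b$ such that
$$\int\operatorname{sech}^2X\,d\sigma_b<J/M<1,\qquad JM>2.\tag{8}$$
Take $q_0\in(0,1/2)$ and put $q_1=q_0J/M$. Define $a_0,\tau>0$ by
$$a_0S=\frac{q_1}{1-q_1},\qquad a_0\cosh\tau=\frac{q_0}{1-q_0}.$$
Let $\pi_z$ be the uniform probability measure on $\{-z,z\}$, and set
$$\nu_a=\sigma_0\otimes\pi_0+a\,\sigma_b\otimes\pi_1,\qquad \lambda^0=\bigl((0,\tau),(0,-\tau)\bigr).$$
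The true density is proportional to $\cosh\tau z$. For the carrier $\nu_{a_0}$, the set $\{|x|=b\}$ has probability $q_0$ under the true law and $q_1$ under $p(\cdot|\bar u)$. Direct calculation gives
$$V(\lambda_u)\le q_0\log\cosh\tau\le q_0\log(2SM/J).$$
We fix $q_0$ so that this is less than $\delta$.

For any carrier with the two symmetries in (c),
$$V=\mathrm{const}+\frac{\varphi(\theta+\eta)+\varphi(\theta-\eta)}2-E\log\cosh\Bigl(\theta\cdot y-\frac{\varphi(\theta+\eta)-\varphi(\theta-\eta)}2\Bigr).\tag{9}$$
This is even in $\eta$, and at $\eta=0$ it is even in $\theta_z$. At $\eta=0$ the mean field has components $-I(\theta)^{-1}\nabla_\theta V$ and $0$, the mixed Hessian $V_{\theta\eta}$ vanishes, and
$$V_{\theta\theta}=I(\theta)-E[\operatorname{sech}^2(\theta\cdot y)\,yy^{\mathrm T}],\qquad V_{\eta\eta}=I(\theta)-E[\operatorname{sech}^2(\theta\cdot y)]\,\nabla\varphi\nabla\varphi^{\mathrm T}.$$

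For $\nu_{a_0}$ we have $\partial_\rho V(\lambda_u)=q_1M-q_0J=0$, so every $\lambda_u$ is stationary. At $\lambda_u$, the matrices $I$, $V_{\theta\theta}$ and $V_{\eta\eta}$ are diagonal in any orthonormal basis containing $\bar u$ and $(0,1)$. The entry of $I$ in the direction $\bar u$ is at least $q_1(1-q_1)M^2$, and its entry in the direction $(0,1)$ is $q_1$. By (8),
$$V_{\rho\rho}\ge q_1(1-q_1)M^2-q_0>0,\qquad V_{\theta_z\theta_z}=q_1-q_0\int\operatorname{sech}^2X\,d\sigma_b>0.$$
Also $V_{\eta\eta}$ is positive definite, because $\nabla\varphi=q_1M\bar u$ and $q_1<1/2$. The Jacobian of the mean field at $\lambda_u$ has blocks $-I^{-1}V_{\theta\theta}$ and $-I^{-1}V_{\eta\eta}$. Hence, at $w=0$,
$$\partial_w^2V\ \text{ and }\ -\partial_wf_w\ \text{ are symmetric and positive definite.}\tag{10}$$

*Step 2: a perturbation of the carrier.* By (4) we can choose $A$ with $\|W_\ell\|_\infty\le Ce^{-4\sqrt\ell/A}$. For even $\ell\ge2$, use Lemma 3 to define
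$$\zeta_\ell(dx)=\sum_i\alpha_{\ell,i}W_\ell(x/|x|)\,\sigma_{r_{\ell,i}}(dx),\qquad \bar\zeta_\ell=\|W_\ell\|_\infty\sum_i|\alpha_{\ell,i}|\,\sigma_{r_{\ell,i}}.$$
Then $|\zeta_\ell|\le\bar\zeta_\ell$, and $\bar\zeta_\ell$ has mass $O(e^{-2\sqrt\ell/A})$. Put $\zeta=\sum_\ell\zeta_\ell$ and $B(v)=\int\log\cosh(v\cdot x)\,\zeta(dx)$. By (5) and Lemma 3,
$$B(u)=W(u)-W_0,\qquad \partial_\rho B(\rho u)\big|_{\rho=1}=0.\tag{11}$$

Let $z_\ell=8A\sqrt\ell/\tau$. For a function $Q(y)$ of $|x|$ and $|z|$ to be chosen in Step 3, define the positive measures
$$\nu^*=\sum_\ell\frac{(\bar\zeta_\ell-\zeta_\ell)\otimes\pi_{z_\ell}+(\bar\zeta_\ell+\zeta_\ell)\otimes\pi_0}{\cosh\tau z_\ell-1},\qquad \nu=\nu_a+\varepsilon\bigl(\nu^*+e^{-Q(y)}dy\bigr).$$
This choice separates the model from the data. In the $x$-marginal of $\nu$ the terms $\zeta_\ell$ cancel, so that marginal is rotation invariant and (c) holds. Under the true law they do not cancel. With $Z=\int\cosh\tau z\,d\nu$, the $x$-marginal of the data is
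$$\Pi-(\varepsilon/Z)\,\zeta,\tag{12}$$
where $\Pi$ is rotation invariant.

*Step 3: regularity.* In general take $Q(y)=\max(2|x|,\tau'|z|)$, where $\tau'>\tau$ satisfies $(\tau'-\tau)z_\ell\le\sqrt\ell/A$. For large $\ell$, the $\ell$th term of $\nu^*$ has mass $O(e^{-2\sqrt\ell/A-\tau z_\ell})$, and $Q\le\tau'z_\ell$ on its support. Hence $\int e^Q\,d\nu^*<\infty$, and $\varphi$ is finite on the open set
$$\{(\theta_x,\theta_z):|\theta_x|/2+|\theta_z|/\tau'<1\}.$$
For $\theta$ outside this set, $\theta\cdot y-Q(y)$ is bounded below on the unit neighbourhood of a ray, so $\varphi(\theta)=\infty$. Thus $\mathcal N$ is this open set. It contains every $\bar u$ and $(0,\pm\tau)$.

If $W\in\mathcal G^s$ with $1<s<2$, take instead $Q(y)=|y|^\beta$ with $1<\beta<2/s$. The $\ell$th term of $\nu^*$ now has mass $O(e^{-c\ell^{1/s}})$ and is supported in $|y|\le C\sqrt\ell$, so again $\int e^Q\,d\nu^*<\infty$. Put $\beta'=\beta/(\beta-1)>2$. Young's inequality gives $\varphi(\theta)\le C(1+|\theta|^{\beta'})$. Integrating $e^{\theta\cdot y-Q(y)}$ over the unit ball centred at $c|\theta|^{\beta'-2}\theta$, with $c$ small, gives the matching lower bound. This proves (d).

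*Step 4: the mean field.* By (9) and (12), at $\theta=\rho\bar u$ and $\eta=0$,
$$V=\mathrm{const}+\Bigl[\Phi(\rho)-\int\log\cosh(\rho X)\,d\Pi\Bigr]+\frac\varepsilon Z\,B(\rho u).$$
The $\rho$-derivative of the bracket at $\rho=1$ is a smooth function of $(a,\varepsilon)$ and does not depend on $u$. It vanishes at $(a_0,0)$, where its derivative with respect to $\log a$ is
$$q_1(1-q_1)M-q_0(1-q_0)J=q_1M(q_0-q_1)>0.$$
The implicit function theorem gives $a(\varepsilon)\to a_0$ at which it vanishes, and we take $a=a(\varepsilon)$.

Now (11) gives (ii) with $\varepsilon_1=\varepsilon/Z$. Together with the symmetries of (9), it also gives $\partial_wV(u,0)=0$. By (c), $I(\bar u)$ acts on vectors tangent to the sphere as multiplication by $\Phi'(1)>0$. Therefore
$$f_w(u,0)=0,\qquad f_u(u,0)=-\varepsilon_2\operatorname{grad}W(u),\qquad \varepsilon_2=\varepsilon_1/\Phi'(1).$$
As $\varepsilon\to0$, we have $\varepsilon_2\to0$, and $V$ and $f$ converge in $C^2$ near the sphere to those of Step 1. So (10) yields (b), with $c_0$ and $r_0$ independent of small $\varepsilon$, and $V(\lambda_u)<\delta$. Finally $V(\lambda_u)>0$, because $\nu$ has full support and $\cosh(u\cdot x)$ is not proportional to $\cosh\tau z$. □

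We next choose $W$. The following lemma is a variant of the classical spiral examples cited in Section 1. We identify $(\xi,h)\in\mathbb R^{d-1}\times\mathbb R$ with a point of $\mathbb S^d$ through the stereographic chart
$$u=\frac{(2\xi,\ 2h,\ 1-|\xi|^2-h^2)}{1+|\xi|^2+h^2}.\tag{13}$$
The chart is conformal and maps the unit ball onto a hemisphere. Let $\mathcal C=\{|\xi|\le1/2,\ |h|\le1/2\}$.

**Lemma 4.** *Let $K\subset\{|\xi|\le1/4\}$ be nonempty, compact and connected, and let $\psi(t)$ decrease to $0$. There are an even function $W\in\mathcal G^{3/2}$ on $\mathbb S^d$ and a nonempty open set $\mathcal B$ such that:*

*(a) every solution of $u'=-\operatorname{grad}W(u)$ starting in $\mathcal B$ has limit set $K\times\{0\}$ and satisfies $h(t)\ge\psi(t)$ for all large $t$;*

*(b) on $\mathcal C$, $\operatorname{grad}W$ vanishes exactly where $h=0$, and $W$ has the sign of $h$.*

*Alternatively, $W$ can be given the sign of $h^2$ in (b).*

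**Proof.** Since $K$ is compact and connected, it contains a sequence $\xi_j$ with $|\xi_{j+1}-\xi_j|\to0$, every tail of which is dense in $K$. Let $\Gamma(h)=\xi_1$ for $h\ge1$. On $[1/(j+1),1/j]$, let $\Gamma$ run along the segment from $\xi_{j+1}$ to $\xi_j$, with a $\mathcal G^{4/3}$ parametrization that is constant near the endpoints. The limit set of $\Gamma(h)$ as $h\downarrow0$ is $K$. For $h>0$ put
$$\Delta=\xi-\Gamma(h),\qquad F=h^3/6+h|\Delta|^2,\qquad \mathcal B=\{|\Delta|<h,\ F<2^{-9}\}.$$
The closure of $\mathcal B$ lies in the interior of $\mathcal C$.

With $P=\Delta\cdot\Gamma'(h)$, we have $\nabla_\xi F=2h\Delta$ and $\partial_hF=h^2/2+|\Delta|^2-2hP$. So $F$ has no critical point. Along the Euclidean flow of $-\nabla F$, at a point where $|\Delta|=h$,
$$\tfrac12\bigl(|\Delta|^2-h^2\bigr)'=-2h^3+(P+h)\bigl(\tfrac32h^2-2hP\bigr)=-\tfrac h2\,(4P^2+hP+h^2)<0.\tag{14}$$
Thus this flow cannot leave $\mathcal B$ while $h>0$.

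Let $\chi\in\mathcal G^{4/3}$ equal $1$ near $\mathcal C$ and have compact support in the open unit ball. For $j\ge1$, let $H_j(t)=\exp\{-(t-2^{-j})^{-3}\}$ for $t>2^{-j}$ and $H_j(t)=0$ otherwise. On the support of $\chi$ we have $F\le Ch$, so $\chi H_j(F)$ is a $\mathcal G^{4/3}$ function with compact support in $\{h>0\}$. Extend it as an odd function of $h$, or as an even one for the alternative.

Each extension has finite norm $\sup_\alpha\|\partial^\alpha\cdot\|_\infty/(|\alpha|!)^{3/2}$. If $c_j>0$ decreases fast enough, the sum $W$ of these extensions with coefficients $c_j$ therefore belongs to $\mathcal G^{3/2}$. Extend $W$ to the sphere by $W(-u)=W(u)$. On $\mathcal C\cap\{h>0\}$ we have $W=H(F)$, where $H=\sum c_jH_j$ and $H'$ are positive on $(0,\infty)$. Both $W$ and its gradient vanish at $h=0$. This proves (b).

By conformality, the trajectories of $-\operatorname{grad}W$ in $\mathcal B$ are time changes of those of $-\nabla F$. They cannot reach the equilibria at $h=0$ in finite time, so by (14) they stay in $\mathcal B$. Since $F$ has no critical point, $F\to0$ along them, and hence $h\to0$ and $\Delta\to0$. As $h(t)$ passes through all small positive values, the limit set is $K\times\{0\}$.

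Finally, choose $T_j\uparrow\infty$ with $\psi(T_j)\le2^{-j-2}$. On $\mathcal B\cap\{2^{-j-1}\le F\le2^{-j}\}$ we have $|dF/dt|\le C_j\sum_{i>j}c_i$, where $C_j$ does not depend on the coefficients. Take the $c_i$ so small that crossing this set takes time at least $T_j$, for every $j$. For large $j$ and $T_{j-1}\le t\le T_j$ we then have $h\ge F\ge2^{-j-1}\ge\psi(t)$. □

**Theorem 3** (*Every compact connected set is a limit set*). *Let $K\subset\mathbb R^m$ be nonempty, compact and connected, let $\delta>0$, and let $\delta_k>0$ tend to $0$. There are a full regular family with $\mathcal N=\mathbb R^n$ and $n\le m+4$, a true parameter for its balanced two-component mixture, and a real analytic embedding $\iota:\mathbb R^m\to\Theta$ with the following properties.*

*(a) Every point of $\iota(K)$ is a saddle, and $0<V<\delta$ on $\iota(K)$.*

*(b) For every $\kappa\ge0$ and every initial value with $\theta_1\ne\theta_2$, the event*
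$$\bigl\{\text{the run is stable},\ \ \mathcal L=\iota(K),\ \ \operatorname{dist}(\lambda^{(k)},\Lambda)\ge\delta_k\text{ for all large }k\bigr\}\tag{15}$$
*has positive probability.*

*(c) For initial values in a fixed nonempty open set, the probability of (15) is $1-O(\kappa^{-1/3})$ as $\kappa\to\infty$.*

*The same holds with "saddle" replaced by "local minimum of $V$".*

**Proof.** Let $d-1$ be the even number among $m$ and $m+1$. After scaling, and appending a zero coordinate if necessary, we may regard $K$ as a subset of $\{|\xi|\le1/4\}$. Let $\iota(\xi)=\lambda_u$, where $u$ is given by (13) with $h=0$. Apply Lemma 4 with
$$\psi(t)=\sup\{\delta_k+1/\log(k+2):\ \log(k+1)\ge t\},$$
and apply Theorem 2 to the resulting $W$. Take $\varepsilon_2\le1$ so small that the flow $\Psi_t$ of $-\varepsilon_2\operatorname{grad}W$ has Lipschitz constant at most $e^{c_0|t|/3}$ in geodesic distance, for all real $t$.

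Assertion (a) and its variant follow from Theorem 2(a),(b) and Lemma 4(b). The same statements show that
$$\Lambda=\{w=0,\ h=0\}\quad\text{in a neighbourhood of }\iota(K).\tag{16}$$

*Step 1: the estimator follows one trajectory of the flow.* This is a shadowing argument (cf. Benaïm, 1999, Section 8). Let $\mathcal B_0$ be a nonempty open set with closure in $\mathcal B$. For a small $r>0$ put $U=\{u\in\mathcal B_0,\ |w|<r\}$. Suppose that $\lambda^{(k_0)}\in U$ and $e^{-t_{k_0}/3}\le r$.

Apply Lemma 1 with $\Xi=\{|w|\le r_0\}$, and write $\bar\lambda(t_{k_0}+t)=(u(t),w(t))$. As long as the curve and the iterates stay in $\Xi$, Theorem 2(b) and (3) give $|w|'\le-c_0|w|+Cre^{-t/3}$ almost everywhere. Since $c_0\le1/4$, it follows that
$$|w(t)|\le Cre^{-c_0t}.$$
For small $r$, this bound and (3) prevent both the curve and the iterates from ever leaving $\Xi$. Consequently
$$u'=-\varepsilon_2\operatorname{grad}W(u)+O(re^{-c_0t}).$$
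The curve $\Psi_{-t}(u(t))$ therefore has speed $O(re^{-2c_0t/3})$. It converges to a point $u^*$ within $Cr$ of $\mathcal B_0$, and we fix $r$ so small that this forces $u^*\in\mathcal B$. Applying $\Psi_t$ shows that $u(t)$ is within $O(e^{-c_0t/3})$ of $\Psi_t(u^*)$. Thus
$$|\lambda^{(k)}-\lambda_{u_k}|=O(k^{-c_0/3}),\qquad u_k=\Psi_{t_k-t_{k_0}}(u^*).$$
By Lemma 4(a), $\mathcal L=\iota(K)$.

By (13) and (16), the $d$th coordinate of $\theta_1$ vanishes on $\Lambda$ near $\iota(K)$. At $\lambda_{u_k}$ this coordinate is at least $h(u_k)$. Since $\varepsilon_2(t_k-t_{k_0})\le\log(k+1)$, we obtain for large $k$
$$\operatorname{dist}(\lambda^{(k)},\Lambda)\ge\psi(\log(k+1))-O(k^{-c_0/3})\ge\delta_k.$$
So (15) has conditional probability at least $1-Ce^{-t_{k_0}/3}$. Taking $k_0=0$ proves (c).

The data law has full support, and the update (2) is continuous in $(\lambda,y)$. To prove (b), it therefore suffices to find, for each large $k_0$, one sequence $y_1,\dots,y_{k_0}$ that leads from the initial value into $U$.

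*Step 2: three observations lead to a symmetric position.* Put
$$Y_k(\theta,\theta')=\nabla\varphi(\theta)+(2\gamma_k)^{-1}I(\theta)(\theta'-\theta).$$
By (2), the observation $Y_k(\theta_g,\theta')$ moves $\theta_g$ to $\theta_g+P_g(\theta'-\theta_g)$. Suppose that $(\theta_1-\theta_2)\cdot I(\theta_1)v>0$, and that we observe $Y_k(\theta_1,\rho v+e_1)$ with $|e_1|\le1$. Then $P_2=O(e^{-c\rho})$, so as $\rho\to\infty$, uniformly in $e_1$,
$$(\theta_1,\theta_2)\longmapsto(\rho v+e_1+o(1),\ \theta_2+o(1)).\tag{17}$$
The same holds with the components interchanged.

At the initial value, choose $u\in\mathcal B_0$ such that $I(\theta_1)\bar u$ and $I(\theta_2)(\theta_2-\theta_1)$ are linearly independent. Then choose $v$ with
$$(\theta_2-\theta_1)\cdot I(\theta_2)v>0,\qquad v\cdot I(\theta_1)\bar u<0.$$
Use $y_1$ to move the second component far in the direction $v$. This gives a value $\lambda^{(1)}$, fixed from now on, at which $(\theta_1-\theta_2)\cdot I(\theta_1)\bar u>0$.

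For $e=(e_1,e_2)$ in the closed unit ball of $\mathbb R^{2n}$, take
$$y_2=Y_1(\theta_1^{(1)},\rho\bar u+e_1),\qquad y_3=Y_2(\theta_2^{(2)},-\rho\bar u+e_2).$$
The effect of $y_2$ is given by (17). Since $y_3=-\rho(2\gamma_2)^{-1}I(\theta_2^{(1)})\bar u+o(\rho)$, the posterior probability at $y_3$ satisfies
$$P_1\le\exp\{-c\rho^2-\varphi(\theta_1^{(2)})\}.$$
Restricting the variance to the unit ball and using Theorem 2(c) gives $\|I(\theta)^{-1}\|\le Ce^{|\theta|+\varphi(\theta)}$. By convexity and Theorem 2(d), $\nabla\varphi$ grows polynomially. Hence $y_3$ moves the first component by $o(1)$, and
$$\lambda^{(3)}=(\rho\bar u,-\rho\bar u)+e+o(1)$$
uniformly in $e$. The left side is continuous in $e$. By Brouwer's fixed point theorem, for every large $\rho$ some $e$ gives exactly $\lambda^{(3)}=(\rho\bar u,-\rho\bar u)$.

*Step 3: zero observations lead to the sphere.* By (2) and Theorem 2(c), the observation $y=0$ preserves the form $(\rho\bar u,-\rho\bar u)$ and replaces $\rho$ by
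$$S_k(\rho)=\rho-\gamma_k\Phi'(\rho)/\Phi''(\rho).$$
We have $S_k(0)=0$ and $S_k(\rho)<\rho$ for $\rho>0$. Also $\sup_{\rho>0}S_k(\rho)=\infty$. Otherwise $\Phi''/\Phi'\le1/(\rho-C)$ for large $\rho$, so that $\Phi=O(\rho^2)$, contrary to Theorem 2(d).

We can therefore solve backwards for $1=\rho_{k_0}<\rho_{k_0-1}<\dots<\rho_3$ with $S_k(\rho_k)=\rho_{k+1}$. Since $\sum\gamma_k=\infty$ and $\Phi'/\Phi''$ is bounded away from zero on compact subsets of $[1,\infty)$, we have $\rho_3\to\infty$ as $k_0\to\infty$. For large $k_0$, apply Step 2 with $\rho=\rho_3$ and continue with zero observations. This gives $\lambda^{(k_0)}=\lambda_u\in U$ and proves (b). □

**Remark.** The restriction $\theta_1\ne\theta_2$ is necessary, since by (2) equal components remain equal. The initial values covered by (b) include the true parameter itself. If $K$ is a point, the estimator converges to a saddle more slowly than a prescribed sequence. If $K$ is a ball, the estimator returns infinitely often to every neighbourhood of every point of a ball of stationary points. The saddles are degenerate, so there is no conflict with Pemantle (1990).

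## 5. Conclusion

For correctly specified mixtures of full regular exponential families with known weights, Theorems 1 and 3 identify the possible limit sets of stable runs of Titterington's estimator and its conjugate MAP variant. Up to analytic embedding, they are exactly the nonempty compact connected sets. At zero divergence the limit is a single point and there is a logarithmic rate. At arbitrarily small positive divergence both statements can fail, already with two components.

The families in Section 4 are built for the purpose, and we make no claim that normal or Poisson mixtures behave in this way. The proof of Theorem 3 also uses gains of order $1/k$, for which the noise is exponentially small on the time scale of the mean field. We do not know whether the theorem holds for more slowly decreasing gains.
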